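\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RE}{\mathsf{RE}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{How Long Must Durbin's Autoregression Be?\\ Minimax Limits for Estimating High-Order Gaussian MA Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the relative error in estimating the coefficients of a Gaussian $\mathtt{MA}(q)$ model from $n$ observations, in the worst case over all invertible models. We first show that the minimax error, capped at one, is of order $\sqrt{q/n}+q^2/n$, up to a factor $\log^2n$ in the second term. Estimating $q$ coefficients therefore takes about $q^2$ observations. We then consider methods that see the data through lagged products up to lag $m$, such as Durbin's algorithm with its order chosen by \texttt{Rollage}, BIC or GIC. For $q\ge\log n$ and $q\le m\le cn/\log^2n$, their minimax error is of exact order $\min\{1,\sqrt{q/n}+q^2/m\}$. In this range, autoregressions of length $O(q\log n)$ have worst-case error bounded away from zero, and the rate $\sqrt{q/n}$ requires length of order $q^{3/2}n^{1/2}$. A cross-fitted variant of Durbin's algorithm attains the upper bounds.
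\end{abstract}

\section{Introduction}

A \emph{moving average} (\texttt{MA}) model describes a stationary series as a finite filter applied to unobserved white noise. Its likelihood is not concave, and for long series it is common to use Durbin's algorithm instead \cite{Durbin59,Durbin60,HR}. This algorithm fits an \emph{autoregressive} (\texttt{AR}) model of a large order $\tilde p$ and regresses the series on the lagged residuals. Both its cost and its accuracy depend on $\tilde p$.

Eshragh, Livingston, McCarthy McCann and Yerbury \cite{Rollage} ask how large $\tilde p$ should be. Their rule, \texttt{Rollage*}, selects it from rolling averages of over-fitted \texttt{AR} coefficients. On simulated $\mathtt{MA}(q)$ series with $q\le100$ and $n\le10^6$, it chooses shorter autoregressions than the information criteria BIC and GIC, with a similar relative error in the coefficients. The chosen orders are well described by
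\begin{equation}\label{eq:law}
\tilde p\approx q(0.81\log n-7.12)+3.19\log n .
\end{equation}
Those authors caution that this fit need not extend beyond their simulated models.

This leaves two questions. How short can the autoregression be if it has to work for every invertible model? And how small can the relative error be made, by any method, when $q$ is large? The theory that we know of fixes the model or its order, or keeps the zeros of the filter away from the unit circle. We allow $q$ to grow and assume only Gaussian noise and invertibility. Our contributions are the following.
\begin{enumerate}
\item[(i)] We prove that every estimator has worst-case relative error at least $c\min\{1,\sqrt{q/n}+q^2/n\}$. This is sharp up to a factor $\log^2n$ in the last term.
\item[(ii)] For $q\ge\log n$ and $q\le m\le cn/\log^2n$, we determine up to constants the minimax error of estimators that use lags up to $m$. It is $\min\{1,\sqrt{q/n}+q^2/m\}$. The lower bound covers every way of selecting an order from, and post-processing, the fitted autoregressions.
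\item[(iii)] We prove that replacing the infinite past by $p\ge Cq^2$ lags changes the \texttt{MA} coefficients by a relative amount $O(q^2/p)$, wherever the zeros lie outside the unit circle.
\item[(iv)] We give an algorithm, made of linear regression steps, that attains the upper bounds in (i) and (ii).
\end{enumerate}

Section~\ref{sec:back} reviews the model and earlier work. Section~\ref{sec:theory} states the results and the algorithm, and Section~\ref{sec:concl} lists what remains open. The proofs are in Appendix~\ref{sec:proofs}.

\subsubsection*{Notation}
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. Numbered constants are fixed. Throughout, $q\ge1$ and $n\ge2$. A sequence $(x_a)_{a\in\mathbb Z}$ is identified with $x(z)=\sum_ax_az^a$, so products of sequences are convolutions. Its $\ell_2$ and $\ell_1$ norms are $\|x\|$ and $\|x\|_1$. Integrals over the unit circle use normalized arc length. For matrices, $\|M\|$ is the spectral norm, $\|M\|_F$ is the Frobenius norm and $\preceq$ is the positive semidefinite order. Total variation distance is written $\TV$.

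\section{Background}\label{sec:back}

\subsection{Moving Average Models}
Let $\Theta_q$ be the set of real polynomials $\theta(z)=1+\theta_1z+\dots+\theta_qz^q$ with no zero in $|z|\le1$. We observe $Y_1,\dots,Y_n$, where
\[
Y_t=W_t+\theta_1W_{t-1}+\dots+\theta_qW_{t-q},\qquad\theta\in\Theta_q,
\]
and the $W_t$ are independent standard normal variables. Our lower bounds thus hold with the noise variance known. Our algorithm is scale invariant, so the upper bounds also hold with it unknown.

\paragraph{Estimating a fixed model.}
The maximum likelihood estimator has asymptotic covariance $\Sigma/n$, where $\Sigma^{-1}$ is the $q\times q$ autocovariance matrix of the \texttt{AR} model with polynomial $\theta$ \cite[Chapter 8]{BD}. The Gohberg--Semencul formula for the inverse of a Toeplitz matrix gives $\tr\Sigma\le q\|\theta\|^2$. Classical asymptotics therefore predict a relative error of at most $\sqrt{q/n}$ for every invertible model, and give no sign of a barrier at $n=q^2$.

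\paragraph{Estimating through a long autoregression.}
Limit theory for a fixed model is developed in \cite{Berk,HR,BD88}, and the choice of order is studied in \cite{Broersen,Rollage}. Goldenshluger and Zeevi \cite{GZ} give finite-sample minimax bounds when the $\mathtt{AR}(\infty)$ coefficients decay at a prescribed exponential rate. The recent guarantees of Paulin and Elvira \cite{PE} for truncated fits have constants that deteriorate as roots approach the unit circle. Likelihood theory on the circle, for fixed orders, is treated in \cite{DS}.

\paragraph{Lower bounds.}
The closest predecessor of (ii) is the work of Porat and Friedlander \cite{PF}. They bound the asymptotic variance of estimators built from finitely many sample covariances of a fixed model. Tsiamis and Pappas \cite{TP} prove lower bounds that grow exponentially with the dimension for a different problem, the identification of the state matrix of a poorly excited system.

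\subsection{Prediction from a Finite Past}\label{sec:past}
Let $1+\delta_0$ be the variance of the error in predicting $Y_t$ from $p$ lags. Consider a fixed polynomial with no zero inside the circle, whose zeros on the circle have multiplicities $k_1,k_2,\dots$. Then $p\delta_0\to\sum_ik_i^2$ as $p\to\infty$; see Grenander and Rosenblatt \cite{GR} and Burnol \cite{Burnol}. Uniform bounds of order $q^2/p$ for polynomials with prescribed zeros on the circle appear in Totik and Varj\'u \cite{TV}, who build on a construction of Hal\'asz.

Recovering the whole of $\theta$ from a finite past is the innovations algorithm \cite{BD88}, also known as Bauer's method of spectral factorization. Its convergence for a fixed polynomial is studied in \cite{GMRS}. We need a rate that is uniform in the polynomial. Spectral factorization is known to be unstable for general densities \cite{ESS}, and our lower bounds use a polynomial instance of this instability.

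\section{Theoretical Results}\label{sec:theory}

We treat arbitrary estimators first and then estimators with a limited number of lags. The last two subsections supply the upper bounds.

\subsection{Minimax Relative Error}

\begin{definition}[Relative Error]
Put
\[
\RE(\hat\theta,\theta):=\min\Big\{1,\frac{\|\hat\theta-\theta\|}{\|\theta\|}\Big\},\qquad
\mathcal R(n,q):=\inf_{\hat\theta}\sup_{\theta\in\Theta_q}\Ex_\theta\,\RE(\hat\theta,\theta),
\]
where the infimum is over all estimators.
\end{definition}

Here $\|\theta\|$ includes $\theta_0=1$. The relative error of \cite{Rollage} omits this coefficient and is not capped. It is at least $\RE$, so our lower bounds apply to it as well.

\begin{theorem}[Minimax Rate]\label{thm:all}
For all $n$ and $q$,
\[
c\min\Big\{1,\sqrt{\frac qn}+\frac{q^2}{n}\Big\}\le\mathcal R(n,q)\le C\Big(\sqrt{\frac qn}+\frac{q^2\log^2n}{n}\Big).
\]
\end{theorem}

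The sample size needed for a sufficiently small fixed error thus lies between constant multiples of $q^2$ and $q^2\log^2(2q)$. The term $q^2/n$ comes from the following pair, which is built from the Butterworth polynomials of filter design.

\begin{example}\label{ex:pair}
For $k\ge1$ and $\epsilon>0$, let $\omega_j=e^{\ii\pi(2j-k-1)/(2k)}$ and
\[
\vartheta_0(z)=(1-z^2)^k,\qquad
\vartheta_+(z)=(1-z)^k\prod_{j=1}^k\big(1+z+\epsilon\omega_j(1-z)\big),\qquad
\vartheta_-(z)=\vartheta_+(-z).
\]
Lemma~\ref{lem:pair} shows that, on the unit circle,
\begin{equation}\label{eq:spec}
|\vartheta_\pm|^2=|\vartheta_0|^2+\epsilon^{2k}|1\mp z|^{4k}.
\end{equation}
The two spectral densities differ by at most $(4\epsilon)^{2k}$. Yet, for $\epsilon\le c/k$, the two coefficient vectors are at relative distance at least $k\epsilon/2$.
\end{example}

\subsection{The Length of the Autoregression}

\begin{definition}[Lag-$m$ Estimator]\label{def:lag}
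Fix a partition of $\{1,\dots,n\}$ into one or more intervals, called blocks, each of length at least $C_0m\log n$. The \emph{lag-$m$ summary} $\mathcal S(Y)$ records, for each block $B$, its first $2m$ and last $2m$ observations and the sums
\[
\sum_{t:\ t,\,t+h\in B}Y_tY_{t+h},\qquad h=0,\dots,m.
\]
A \emph{lag-$m$ estimator} is a function of such a summary. We write $\mathcal R_m(n,q)$ for the minimax error over these estimators.
\end{definition}

The absolute constant $C_0$ is chosen large, and the constant $c_0$ below is then chosen small.

Least squares \texttt{AR} fits of orders at most $\bar p$ are functions of the one-block summary with $m=\bar p+q$. So are their rolling averages, their residual variances and Durbin's second regression. Hence Durbin's algorithm is a lag-$(\bar p+q)$ estimator whenever its order is selected from these fits, whether by \texttt{Rollage*}, BIC, GIC or any other rule.

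\begin{theorem}[Minimax Rate with $m$ Lags]\label{thm:lag}
If $q\le m\le c_0n/\log^2n$, then
\[
c\min\Big\{1,\sqrt{\frac qn}+n^{-9/q}\,\frac{q^2}{m}\Big\}\le\mathcal R_m(n,q)\le C\min\Big\{1,\sqrt{\frac qn}+\frac{q^2}{m}\Big\}.
\]
If also $q\ge\log n$, then $\mathcal R_m(n,q)\asymp\min\{1,\sqrt{q/n}+q^2/m\}$.
\end{theorem}

The two theorems immediately give the following limits on order selection.

\begin{corollary}[Required Order]\label{cor:order}
Let $q\ge\log n$.
\begin{enumerate}
\item[(a)] Suppose that $q<\bar p$ and $\bar p+q\le c_0n/\log^2n$. With any order selected from the \texttt{AR} fits of orders at most $\bar p$, Durbin's algorithm has worst-case expected relative error at least $c\min\{1,q^2/\bar p\}$.
\item[(b)] Suppose that $n\ge Cq^3\log^4n$. Then $\mathcal R(n,q)\asymp\sqrt{q/n}$. A lag $m\ge q$ of order $q^{3/2}n^{1/2}$ is both necessary and sufficient to attain this rate.
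\end{enumerate}
\end{corollary}

For $n\le e^q$, the right side of \eqref{eq:law} is at most $4q^2$. In the range of part (a), a search that stops at a constant multiple of \eqref{eq:law} therefore has worst-case error bounded away from zero, even when $n$ is exponentially large in $q$. This is a statement about the worst model, and it does not conflict with the simulations in \cite{Rollage}.

\subsection{Uniform Approximation from a Finite Past}

\begin{definition}[Partial Covariances and Excess Errors]
For an order $p$ and $j=0,\dots,q$, let
\[
\beta_j:=\mathsf{Cov}(Y_{t+j},Y_t\mid Y_{t-1},\dots,Y_{t-p}),\qquad
\delta_j:=\mathsf{Var}(Y_{t+j}\mid Y_{t-1},\dots,Y_{t-p})-\sum_{i=0}^j\theta_i^2.
\]
\end{definition}

Note that $\beta_0=1+\delta_0$. With an infinite past we would have $\beta=\theta$ and $\delta_j=0$.

\begin{theorem}[Uniform Rate for a Finite Past]\label{thm:past}
There is an absolute constant $C_1\ge16$ such that, for all $\theta\in\Theta_q$ and $p\ge C_1q^2$,
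\[
\delta_0\le C\frac{q^2}{p},\qquad
\sum_{j=0}^q\delta_j\le C\frac{q^2\log^2(2q)}{p}\|\theta\|^2,\qquad
\|\beta-\theta\|\le C\frac{q^2}{p}\|\theta\|.
\]
\end{theorem}

The first inequality is essentially known \cite{TV}; the other two are the new part. The proof also gives $\|\beta\|\ge\sqrt{1+\delta_0}\,\|\theta\|$. Taking $\theta$ close to $(1-z)^q$ and using the limit in Section~\ref{sec:past} shows that the order $q^2/p$ in the third inequality cannot be improved.

\subsection{A Cross-Fitted Algorithm for Fitting \texttt{MA} Models}

Algorithm~\ref{alg} estimates $\beta/\beta_0$ by correlating \texttt{AR} residuals with future values, as the innovations estimator \cite{BD88} and local projections \cite{Jorda} do. Following Newey and Robins \cite{NR}, the two residuals in each product are fitted on separate data. Each fit is refined on fresh blocks to reduce the bias of least squares.

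\begin{algorithm}[h]
\caption{Cross-Fitted Durbin Algorithm}\label{alg}
\textbf{Input:} Data $Y_1,\dots,Y_n$ and orders $q$ and $p$.

\smallskip
\emph{Step 1.} Set $K=\lceil\log_2n\rceil$. Cut off consecutive blocks $B_0,\dots,B_K,B_0',\dots,B_K'$ of length $\lfloor n/(4K+4)\rfloor$, and let $B_*$ be the rest of the sample. Let $\mathsf{avg}_B$ denote the average over those $t$ with $[t-p-q,t+q]\subset B$. Put $\mathbf x_t=(Y_{t-1},\dots,Y_{t-p})^\top$.

\smallskip
\emph{Step 2.} Compute $\hat\Gamma=\mathsf{avg}_{B_0}\,\mathbf x_t\mathbf x_t^\top$. For each $j=0,\dots,q$, start from $\phi_j=0$ and update
\[
\phi_j\leftarrow\phi_j+\hat\Gamma^{-1}\mathsf{avg}_{B_l}\,\mathbf x_t(Y_{t+j}-\mathbf x_t^\top\phi_j),\qquad l=0,\dots,K.
\]

\emph{Step 3.} Repeat Step 2 for $j=0$ on $B_0',\dots,B_K'$, obtaining $\phi_0'$.

\smallskip
\emph{Step 4.} Compute $\hat\beta_j=\mathsf{avg}_{B_*}(Y_{t+j}-\mathbf x_t^\top\phi_j)(Y_t-\mathbf x_t^\top\phi_0')$ for $j=0,\dots,q$.

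\smallskip
\textbf{Output:} $\hat\theta=\hat\beta/\hat\beta_0$, or $\hat\theta=1$ if this is undefined.
\end{algorithm}

\begin{theorem}[Error of the Algorithm]\label{thm:alg}
Let $p\ge C_1q^2$ and $p+q\le c_0n/\log^2n$. Then Algorithm~\ref{alg} is a lag-$(p+q)$ estimator, and for every $\theta\in\Theta_q$,
\[
\Ex_\theta\,\RE(\hat\theta,\theta)\le C\Big(\sqrt{\frac qn}+\frac{q^2}{p}\Big).
\]
\end{theorem}

\section{Conclusion}\label{sec:concl}

Over all invertible Gaussian $\mathtt{MA}(q)$ models, a small relative error requires about $q^2$ observations. In the high-order range of Corollary~\ref{cor:order}, it also requires an autoregression with about $q^2$ lags, and the optimal rate requires about $q^{3/2}n^{1/2}$ lags.

Several questions remain. We have not removed the factor $\log^2n$ in Theorem~\ref{thm:all}, and the bounds in Theorem~\ref{thm:lag} need not match when $q$ is much smaller than $\log n$. Corollary~\ref{cor:order}(a) concerns the largest order that a rule examines, which may exceed the order it selects. We have not shown that the unmodified Durbin algorithm attains our upper bound. Finally, any \texttt{ARMA} class containing $\Theta_q$ inherits the lower bounds, but the upper bounds are proved only for \texttt{MA} models.

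\appendix
\section{Technical Lemmas and Proofs}\label{sec:proofs}

We prove the lower bounds first, then Theorems~\ref{thm:past} and~\ref{thm:alg}, and last the upper bounds in Theorems~\ref{thm:all} and~\ref{thm:lag}.

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:all}}

The law of $(Y_1,\dots,Y_n)$ is a nondegenerate Gaussian, so it is continuous in $\theta$ in total variation. The risk of any estimator is therefore continuous in $\theta$, and we may use models in the closure of $\Theta_q$.

\begin{lemma}[Separation]\label{lem:pair}
Let $0<\epsilon\le c_1/k$, with $c_1$ a small absolute constant. Then \eqref{eq:spec} holds and $\vartheta_+(0)=\vartheta_-(0)>0$. The polynomials $\theta_\pm=\vartheta_\pm/\vartheta_\pm(0)$ lie in the closure of $\Theta_{2k}$, have equal norms, and satisfy $\|\theta_+-\theta_-\|\ge\frac12k\epsilon\|\theta_+\|$.
\end{lemma}

\begin{proof}
The set $\{\omega_j\}$ lies in the open right half-plane and is closed under conjugation. So $\vartheta_+$ has real coefficients and is positive at $0$. It has no zero in $|z|<1$, because $(1+z)/(1-z)$ has positive real part there. Thus $\theta_\pm(rz)\in\Theta_{2k}$ for $0<r<1$.

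Let $P(y)=\prod_j(1+\ii y\omega_j)$. The numbers $-\omega_j^2$ are the $k$th roots of $-1$, so for real $y$,
\[
|P(y)|^2=\prod_j(1+y^2\omega_j^2)=1+y^{2k}.
\]
For $z=e^{\ii\varphi}$ and $x=\tan(\varphi/2)$ we have $\vartheta_+=\vartheta_0P(-\epsilon x)$ and $\vartheta_-=\vartheta_0P(\epsilon/x)$. This proves \eqref{eq:spec}.

Put $\Omega=\sum_j\omega_j=1/\sin(\pi/2k)\ge2k/\pi$. When $k|y|\le1$ we have $|P(y)-1-\ii y\Omega|\le k^2y^2$. Hence, on the arcs $\pi/4\le|\varphi|\le3\pi/4$,
\[
|P(-\epsilon x)-P(\epsilon/x)|\ge\epsilon\Omega|x+1/x|-Ck^2\epsilon^2\ge k\epsilon.
\]
These arcs carry at least half of the integral of $|\vartheta_0|^2=(2\sin\varphi)^{2k}$, so $\|\vartheta_+-\vartheta_-\|^2\ge\frac12k^2\epsilon^2\|\vartheta_0\|^2$. Finally, \eqref{eq:spec} gives $\|\vartheta_\pm\|^2\le\|\vartheta_0\|^2+(4\epsilon)^{2k}\le2\|\vartheta_0\|^2$.
\end{proof}

Let $Y^0=\vartheta_0W$, restricted to times $1,\dots,n$. By \eqref{eq:spec}, the data under $\theta_\pm$ have, up to a common scale factor, the law of $Y^0+Z^\pm$. Here $Z^\pm$ is a centered Gaussian vector independent of $W$, and
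\begin{equation}\label{eq:Z}
\Ex\|Z^\pm\|_1\le n(4\epsilon)^k.
\end{equation}
Le Cam's two-point argument \cite[Chapter 2]{Tsybakov} now gives the following.

\begin{quote}
$(\ast)$ Suppose that the laws of a statistic under $\theta_+$ and $\theta_-$ are within $1/2$ in total variation. Then every estimator based on it has worst-case risk at least $k\epsilon/16$.
\end{quote}

The first $T$ Taylor coefficients of $1/\vartheta_0$ are nonnegative, and their sum is at most
\[
\Lambda_T:=\binom{T+k}{k}\le\Big(\frac{e(T+k)}{k}\Big)^k.
\]
Let $x$ be supported on an interval of $T$ integers. Solving a triangular system gives two facts.
\begin{enumerate}
\item[(D1)] $\|x\|\le\Lambda_T\|\vartheta_0x\|$.
\item[(D2)] There is $\mu$ supported on the same interval such that $\vartheta_0\mu=x$ there and $\|\mu\|_1\le\Lambda_T\|x\|_1$.
\end{enumerate}

\begin{proof}[Proof of the lower bound]
First let $n\le q^3$, so that $q\ge2$. Take $k=\lfloor q/2\rfloor\ge q/3$ and $\epsilon=c\min\{1/k,k/n\}$. By (D2), adding $Z^\pm$ to $Y^0$ is the same as shifting $W$ by a vector of norm at most $\Lambda_n\|Z^\pm\|_1$. A shift by $\mu$ moves a standard Gaussian law by at most $\|\mu\|/2$ in total variation. Since $n\le27k^3\le C^k$,
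\[
\TV(Y^0,Y^0+Z^\pm)\le n\Lambda_n(4\epsilon)^k\le(8eCc)^k\le1/4
\]
for small $c$. By $(\ast)$, $\mathcal R(n,q)\ge c\min\{1,q^2/n\}$.

Next let $n\ge q^2$. Consider the $2^q$ models with $\theta_j=\pm\alpha$ for $1\le j\le q$, where $\alpha=c/\sqrt n$. They satisfy $\frac12\le|\theta(z)|\le\frac32$ on the closed disc, so their covariance matrices have eigenvalues in $[\frac14,\frac94]$. Changing one sign changes the covariance matrix by at most $6\alpha\sqrt n$ in Frobenius norm. The Kullback--Leibler divergence is then at most $Cn\alpha^2$, and the total variation distance is at most $1/2$.

By Assouad's lemma \cite[Chapter 2]{Tsybakov}, the number $H$ of wrong signs of any estimator has mean at least $q/4$ under one of these models. Since $\RE\ge\frac23\alpha H/\sqrt q$, we get $\mathcal R(n,q)\ge c\sqrt{q/n}$.

The first bound is a constant when $n<q^2$, and $q^2/n<\sqrt{q/n}$ when $n>q^3$. The two bounds thus cover all cases.
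\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:lag}}

We begin with standard estimates for the sample covariance of white noise. Let $\mathbf W_t=(W_{t-a})_a$, where $a$ runs over $L$ consecutive integers. Let $E=N^{-1}\sum_t\mathbf W_t\mathbf W_t^\top-I$, where $t$ runs over $N$ consecutive integers. For $M\succeq0$, put
\[
\Phi(M):=\Ex[EME],\qquad[M]:=\sup_{|z|=1}\sum_{a,b}M_{ab}z^{a-b}.
\]
The functional $[\cdot]$ is monotone and subadditive. It satisfies $[I]=L$, $[xx^\top]\le\|x\|_1^2$ and $[M]\le L\tr M$.

\begin{lemma}[Sample Covariance of White Noise]\label{lem:cov}\leavevmode
\begin{enumerate}
\item[(a)] If $L\le n$ and $N\ge CL\log n$, then $\Pr(\|E\|>1/4)\le n^{-2}$.
\item[(b)] $\Phi(M)\preceq(2/N)[M]\,I$ and $\tr\Phi(M)\le(2L/N)\tr M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $V$ be the polynomial formed by the $N+L-1$ noise variables involved. Let $V_1$ and $V_2$ be formed by the first and last $L-1$ of them. For a unit vector $x$, the number $Nx^\top(I+E)x$ equals $\int|x|^2|V|^2$ minus the squares of the first and last $L-1$ coefficients of $xV$. These squares sum to at most $\sup|V_1|^2+\sup|V_2|^2$, with suprema over the circle. In the integral, $|V|^2$ may be replaced by its truncation $G$ to degree $L-1$. So
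\[
N\|E\|\le L+\sup|G-\Ex G|+\sup|V_1|^2+\sup|V_2|^2.
\]

At each point, $G$ is a Gaussian quadratic form whose matrix $A$ has $\|A\|\le2L$ and $\|A\|_F^2\le4LN$. The Hanson--Wright inequality \cite{RV} bounds the probability of a deviation $s$ by $2\exp(-c\min\{s^2/\|A\|_F^2,s/\|A\|\})$. Hence, at each point, $|G-\Ex G|\le N/20$ and $|V_i|^2\le N/100$ except with probability $Ce^{-cN/L}$. By Bernstein's inequality, each supremum is at most twice the maximum over $8L$ equally spaced points. A union bound finishes the proof.

(b) Let $A_x$ be the matrix that maps the noise to $(x^\top\mathbf W_t)_t$. The variance formula for Gaussian quadratic forms gives $\Ex(x^\top Ey)^2\le2N^{-2}\|A_x^\top A_y\|_F^2$. Write $M=\sum_ix_ix_i^\top$. The matrix $\sum_iA_{x_i}A_{x_i}^\top$ is Toeplitz with symbol at most $[M]$, and $\|A_y\|_F^2=N\|y\|^2$. This proves the first claim. The second follows from $\tr\Phi(M)=\tr(M\Phi(I))$.
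\end{proof}

The next proposition says that the summary cannot detect a perturbation much smaller than $1/\Lambda_{4m}$, although the full sample may do so. Its last step bounds total variation by Gaussian integration by parts, a device from Malliavin calculus (see \cite{NP}).

\begin{proposition}[Insensitivity of the Summary]\label{pro:tv}
Let $2k\le m$, let $y\in\mathbb R^n$ be fixed, and put $\tau=\Lambda_{4m}\|y\|_1$. For every lag-$m$ summary,
\[
\TV\big(\mathcal S(Y^0),\mathcal S(Y^0+y)\big)\le2/n+Cn^2\tau.
\]
\end{proposition}

\begin{proof}
We may assume that $\tau\le1/4$. Write $\Lambda=\Lambda_{4m}$ and $W=(W_{1-2k},\dots,W_n)$, a vector of dimension at most $2n$.

\emph{Step 1: the ends of the blocks.} For a block $B=[a,b]$, let $y_B$ be the restriction of $y$ to $B$ and let $\tau_B=\Lambda\|y_B\|_1$. Apply (D2) to the first $2m$ points of $B$, and apply it in reversed time to the last $2m$ points. This gives $\mu_B$ with $\|\mu_B\|_1\le\tau_B$ such that
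\[
e_B:=y_B-\vartheta_0\mu_B\quad\text{is supported in }[a+2m,b-2m].
\]
With $\mu=\sum_B\mu_B$ and $e=\sum_Be_B$, we have $Y^0+y=\vartheta_0(W+\mu)+e$. Removing $\mu$ costs at most $\tau/2$ in total variation. It remains to compare the summaries of $Y^0$ and $Y^0+e$, which have the same end observations.

\emph{Step 2: coordinates for the lagged sums.} Let $f=\vartheta_0(z)\vartheta_0(1/z)$. Let $\mathcal H$ be the Euclidean space of families $h=(h_B)$ of real symmetric sequences supported on $[-m,m]$, with squared norm $\sum_B\|fh_B\|^2$. The lagged sums of a series $x$ carry the same information as the linear functional
\[
h\mapsto\sum_B\sum_{s,t\in B}h_{B,s-t}\,x_sx_t,
\]
which we regard as a vector in $\mathcal H$. Call this vector $F(W)$ for $x=Y^0$, and $F(W)+\Delta(W)$ for $x=Y^0+e$. Since $h_Be_B$ is supported in $B$,
\[
\langle\Delta(W),h\rangle_{\mathcal H}=\sum_B\Big(2\big\langle\vartheta_0(1/z)h_Be_B,W\big\rangle+\langle h_Be_B,e_B\rangle\Big).
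\]
By (D1), $\|\vartheta_0h_B\|\le\Lambda\|fh_B\|$ and $\|h_B\|\le\Lambda^2\|fh_B\|$. Substituting $e_B=y_B-\vartheta_0\mu_B$ and using Young's inequality gives
\[
\|\vartheta_0(1/z)h_Be_B\|\le2\tau_B\|fh_B\|,\qquad|\langle h_Be_B,e_B\rangle|\le4\tau_B^2\|fh_B\|.
\]
So $\Delta$ is affine, its linear part has norm at most $4\tau$, and $\|\Delta(0)\|\le4\tau^2$.

\emph{Step 3: the lagged sums are nondegenerate.} Let $\mathcal M$ be the union of the intervals $[a+2m,b-3m]$ over the blocks. The end observations do not depend on $W_{\mathcal M}$. Let $J(W)$ be the derivative of $F$ with respect to $W_{\mathcal M}$. Then
\[
(J^\top h)_t=2(fh_BW)_t\qquad\text{for }t\in\mathcal M\cap B.
\]
Thus $J$ is linear in $W$, and $\|J(W)\|\le2\|W\|_1\le3\sqrt n\|W\|$.

Let $\sigma(W)$ be the minimum of $\|J^\top h\|$ over unit vectors $h\in\mathcal H$. Apply Lemma~\ref{lem:cov}(a) in each block, with $L=2m+4k+1$ and $N=|B|-5m$. This is allowed when $C_0$ is large, and it gives $\sigma(W)\ge3$ with probability at least $1-1/n$. With $\kappa(x)=\min\{1,\max\{x,0\}\}$, define
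\[
\chi(W)=\kappa(\sigma(W)-2)\,\kappa(3\sqrt n+1-\|W\|).
\]
This function is $C\sqrt n$-Lipschitz, and $\Pr(\chi\ne1)\le1/n+e^{-n}\le2/n$.

\emph{Step 4: integration by parts.} For $0\le s\le1$, let $J_s$ be the derivative of $F+s\Delta$ with respect to $W_{\mathcal M}$. On the support of $\chi$ we have $J_sJ_s^\top\succeq I$. There we put
\[
\xi_s=J_s^\top(J_sJ_s^\top)^{-1}\Delta,\qquad\text{so that }J_s\xi_s=\Delta.
\]
The matrix $J_s^\top(J_sJ_s^\top)^{-1}$ has norm at most $1$, and its derivative in any unit direction has norm at most $C\sqrt n$. Hence $\|\xi_s\|\le C\sqrt n\,\tau$, and the derivative of $\xi_s$ has norm at most $Cn\tau$.

Let $\Psi$ be a smooth, compactly supported function of the summary with values in $[0,1]$. Let $\Psi_s(W)$ be its value at the end observations and $F+s\Delta$. The chain rule gives $\partial_s\Psi_s=\xi_s^\top\nabla_{\mathcal M}\Psi_s$. Therefore
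\[
\Big|\frac{d}{ds}\Ex[\chi\Psi_s]\Big|
=\Big|\Ex\Big[\Psi_s\big(\chi\,\xi_s^\top W_{\mathcal M}-\operatorname{div}_{\mathcal M}(\chi\xi_s)\big)\Big]\Big|\le Cn^2\tau.
\]
It follows that $|\Ex\Psi_1-\Ex\Psi_0|\le2/n+Cn^2\tau$. Taking the supremum over $\Psi$ completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound]
The term $\sqrt{q/n}$ follows from $\mathcal R_m\ge\mathcal R$, and it dominates when $q=1$. For $q\ge2$, take $k=\lfloor q/2\rfloor$ and $\epsilon=c\min\{1/k,\ n^{-3/k}k/m\}$. Condition on $Z^\pm$, and use Proposition~\ref{pro:tv}, \eqref{eq:Z} and $\Lambda_{4m}\le(5em/k)^k$. This gives
\[
\TV\big(\mathcal S(Y^0),\mathcal S(Y^0+Z^\pm)\big)\le\frac2n+Cn^3\Big(\frac{20e\,m\epsilon}{k}\Big)^k\le\frac14.
\]
Here $c$ is small, and $n$ is large because $c_0n/\log^2n\ge1$. Now apply $(\ast)$ and $k\ge q/3$. The last assertion of the theorem uses $n^{-9/q}\ge e^{-9}$ for $q\ge\log n$.
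\end{proof}

\subsection{Proof of Theorem~\ref{thm:past}}

We use two classical facts \cite{Garnett}.
\begin{itemize}
\item \emph{Hardy--Littlewood.} The function $\theta^*(\zeta)=\sup_{0\le s\le1}|\theta(s\zeta)|$ on the circle satisfies $\int(\theta^*)^2\le C\|\theta\|^2$.
\item \emph{Schwarz--Pick.} If $H$ is analytic on the unit disc and $\operatorname{Re}H\ge0$, then $|H'(w)|\le2\operatorname{Re}H(w)/(1-|w|^2)$.
\end{itemize}
We also use the following identity, valid for real $s$ and complex $x$:
\begin{equation}\label{eq:id}
|1-sx|^2=s|1-x|^2+(1-s)(1-s|x|^2).
\end{equation}

As in the approach of Hal\'asz and of \cite{TV}, we build a multiple of $\theta$ with one factor for each zero. Here the factors, and the degrees allotted to them, are adapted to a point $w$ of the disc.

\begin{lemma}[One Prescribed Zero]\label{lem:zero}
Let $0<|\alpha|<1$ and $|w|<1$, and let $\ell\ge2/(1-|w|)$ be an integer. There is a polynomial $R$ of degree less than $\ell$ such that $R(1/\alpha)=0$, $|R|\le1$ on the circle, and
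\[
\log|R(w)|^{-2}\le C\frac{1-|w|}{\ell\,|1-\alpha w|^2}.
\]
\end{lemma}

\begin{proof}
By rotation we may assume that $\alpha>0$. Let $D(z)=\ell^{-1}\sum_{j=0}^{\ell-1}z^j$ and
\[
b:=D(\alpha)D(1/\alpha)=\ell^{-2}\sum_{i,j}\cosh\big((i-j)\log\alpha\big)\ge1+\frac{\ell^2(1-\alpha)^2}{16}.
\]
The Laurent polynomial $1-D(z)D(1/z)/b$ is positive on the circle. By the Fej\'er--Riesz theorem it equals $R(z)R(1/z)$, where $R$ is real, has degree less than $\ell$, and has no zero in the closed disc. The product vanishes at $1/\alpha$, so $R(1/\alpha)=0$.

For $z=e^{2\ii x}$, the identity $\ell^2\csc^2(\ell x)=\sum_{j=0}^{\ell-1}\csc^2(x+j\pi/\ell)$ gives
\[
|D(z)|^{-2}\ge1+\frac{\ell^2|1-z|^2}{4\pi^2},
\]
because some term with $j\ne0$ is at least $\ell^2/\pi^2$. Choose $s\in(0,1)$ with $(1-s)^2/s=4\pi^2/\ell^2$. By convexity and \eqref{eq:id}, on the circle,
\[
\log|R|^{-2}\le-\frac1b\log(1-|D|^2)\le\frac1b\log\frac{|1-sz|^2}{s|1-z|^2}.
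\]
None of $R$, $1-sz$ and $1-z$ vanishes in the open disc. Taking Poisson integrals therefore extends the inequality between the first and last terms to $z=w$. We have $s\ge c$ and $1-s\le2\pi/\ell\le\pi(1-|w|)$. So \eqref{eq:id} yields
\[
\log|R(w)|^{-2}\le\frac{(1-s)(1-s|w|^2)}{bs|1-w|^2}\le C\frac{1-|w|}{\ell\,b\,|1-w|^2}.
\]
Finally, $|1-\alpha w|\le|1-w|\,(1+\ell(1-\alpha))\le C\sqrt b\,|1-w|$.
\end{proof}

By continuity we may assume that $\theta_q\ne0$. Write $\theta(z)=\prod_{i=1}^q(1-\alpha_iz)$, and put
\[
r=1-\frac1{2q},\qquad A(w)=\sum_{i=1}^q\frac1{|1-\alpha_iw|},\qquad X=X(\zeta)=\frac{\theta^*(\zeta)}{|\theta(r\zeta)|}\ge1.
\]

\begin{lemma}[Counting Zeros]\label{lem:count}
For $|\zeta|=1$ and $0\le s\le r$,
\[
A(s\zeta)\le Cq\log\frac2{1-s}+C\frac{\log X}{1-s}.
\]
Moreover, $A(r\zeta)^2\le Cq^3(1+\log X)$.
\end{lemma}

\begin{proof}
Let $d_i=|1-\alpha_ir\zeta|$ and $\nu(t)=\#\{i:d_i\le t\}$. For $t\le1/2$, identity \eqref{eq:id} gives
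\[
X^2\ge\frac{|\theta((1-t)r\zeta)|^2}{|\theta(r\zeta)|^2}\ge\prod_i\Big(1-t+\frac{t^2}{d_i^2}\Big)\ge(1-t)^q\,2^{\nu(t)}.
\]
Hence $\nu(t)\le\min\{q,\ 2qt+2\log_2X\}$ for all $t>0$. Also $|1-\alpha_is\zeta|\ge\frac12\max\{d_i,1-s\}$. Therefore $A(s\zeta)\le2\int_{1-s}^\infty\nu(t)t^{-2}\,dt$, which gives the first claim.

At $s=r$ we also have $A(r\zeta)\le2q^2$. So $A(r\zeta)\le Cq\log(2q)+Cq\min\{\log X,q\}$, and squaring gives the second claim.
\end{proof}

Represent the variable $\sum_ax_aW_{t-a}$ by the sequence $x$, so that $Y_{t+j}$ corresponds to $z^{-j}\theta$. Let $U_p=\operatorname{span}\{z\theta,\dots,z^p\theta\}$, and let $Q$ be the orthogonal projection onto $U_p^\perp$. For $j\ge0$, the prediction residual is
\begin{equation}\label{eq:u}
u_j:=Q(z^{-j}\theta)=h_j+g_j,\qquad h_j=\sum_{i\le j}\theta_iz^{i-j},\qquad g_j=Q\sum_{i>j}\theta_iz^{i-j}.
\end{equation}
Here $h_j$ is supported on nonpositive indices and $g_j$ on positive ones. Thus $\delta_j=\|g_j\|^2$ and $\beta_j=\langle u_j,u_0\rangle$, and both expressions vanish for $j>q$. We allow complex scalars and put $g(w)=\sum_jw^jg_j$.

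\begin{proof}[Proof of Theorem~\ref{thm:past}]
\emph{Step 1: a short representative of $g(w)$.} Fix $|w|\le r$. Apply Lemma~\ref{lem:zero} to each $\alpha_i$, with
\[
\ell_i=4q+\Big\lceil\frac{p}{4A(w)|1-\alpha_iw|}\Big\rceil,
\]
and let $R$ be the product of the resulting polynomials. Then $\theta$ divides $R$, $\deg R\le4q^2+p/4\le p/2$, and $|R|\le1$ on the circle. Furthermore,
\begin{equation}\label{eq:eta}
\eta(w):=\log|R(w)|^{-2}\le C(1-|w|)\frac{A(w)^2}{p}.
\end{equation}
Summing in \eqref{eq:u} gives $g(w)=Q\big[z(\theta(z)-\theta(w))/(z-w)\big]$. Define
\[
\rho(z)=\frac{\theta(w)}{R(w)}\,z\,\frac{R(z)-R(w)}{z-w}.
\]
With $P=R/\theta$, the bracketed polynomial minus $\rho$ equals $z\theta(z)(1-P(z)/P(w))/(z-w)$, which lies in $U_p$. So $g(w)=Q\rho$.

The Poisson integral of $|R-R(w)|^2$ at $w$ is at most $1-|R(w)|^2$. Hence
\begin{equation}\label{eq:g}
\|g(w)\|^2\le\|\rho\|^2\le|\theta(w)|^2\,\frac{e^{\eta(w)}-1}{1-|w|^2}.
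\end{equation}

\emph{Step 2: the excess errors.} Since $A(0)=q$, taking $w=0$ gives $\delta_0\le Cq^2/p$. For large $C_1$, Lemma~\ref{lem:count} and \eqref{eq:eta} give $\eta(r\zeta)\le\frac12(1+\log X)$, so
\begin{equation}\label{eq:exp}
e^{\eta(r\zeta)}\le2X^{1/2}.
\end{equation}
Using $e^\eta-1\le\eta e^\eta$ in \eqref{eq:g}, we get
\[
\|g(r\zeta)\|^2\le C|\theta(r\zeta)|^2X^{1/2}\,\frac{q^2(\log(2q)+\log X)^2}{p}\le C\frac{q^2\log^2(2q)}{p}\,\theta^*(\zeta)^2.
\]
The integral of the left side is $\sum_jr^{2j}\delta_j\ge\frac14\sum_j\delta_j$. The Hardy--Littlewood inequality now gives the second bound.

\emph{Step 3: an identity for $\beta$.} Let $a(w)=\beta(w)/\sqrt{\beta_0}$, and let $v$ be a unit vector of $U_{p+1}$ orthogonal to $U_p$. For $|w|<1$, let $F=\sum_{j\ge0}w^jz^{-j}\theta$. By \eqref{eq:u},
\[
\|QF\|^2=\frac{|\theta(w)|^2}{1-|w|^2}+\|g(w)\|^2.
\]
The squared distance from $F$ to $\operatorname{span}\{\theta,\dots,z^p\theta\}$ is $\|QF\|^2-|a(w)|^2$. Multiplication by $z$ is an isometry and $zF=z\theta+wF$. So this is also the squared distance from $wF$ to $U_{p+1}$, which is $|w|^2(\|QF\|^2-|\langle g(w),v\rangle|^2)$. We obtain a formula of Christoffel--Darboux type:
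\begin{equation}\label{eq:cd}
|a(w)|^2=|\theta(w)|^2+(1-|w|^2)\|g(w)\|^2+|w|^2|\langle g(w),v\rangle|^2.
\end{equation}

\emph{Step 4: the last term is small.} Write $u_0=\theta\psi$, where $\psi$ is a real polynomial with $\psi(0)=1$ and $\deg\psi\le p$. Let $\tilde\psi=z^{p+1}\psi(1/z)$. For $1\le i\le p$ we have $\langle\theta\tilde\psi,z^i\theta\rangle=\langle z^{p+1-i}\theta,u_0\rangle=0$. We may thus take $v=\theta\tilde\psi/\sqrt{\beta_0}$.

Both $\theta\,(z\tilde\psi'-(p+1)\tilde\psi)$ and $\theta z\psi'$ lie in $U_p$, and $|\tilde\psi|=|\psi|$ on the circle. Therefore
\[
\sum_iiv_i^2=\langle zv',v\rangle=p+1+\frac{\langle z\theta'\psi,\theta\psi\rangle}{\beta_0}=p+1+\frac{\langle zu_0',u_0\rangle}{\beta_0}\ge p+1,
\]
where primes denote derivatives in $z$. It follows that $\sum_i(p+q+1-i)v_i^2\le q$, and every term of this sum is nonnegative. Hence $\sum_{i\le p/2}v_i^2\le2q/p$.

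For $|w|\le r$, the polynomial $\rho$ of Step 1 has degree at most $p/2$. So
\[
|\langle g(w),v\rangle|^2=|\langle\rho,v\rangle|^2\le\frac{2q}{p}\|\rho\|^2\le(1-|w|^2)\|\rho\|^2.
\]
With \eqref{eq:g} and \eqref{eq:cd}, this gives
\begin{equation}\label{eq:a}
|a(w)|^2\le|\theta(w)|^2(2e^{\eta(w)}-1)\le|\theta(w)|^2e^{2\eta(w)}\qquad(|w|\le r).
\end{equation}

\emph{Step 5: from the modulus to the coefficients.} By \eqref{eq:cd}, $|a|\ge|\theta|>0$ on the open disc. So $H=\log(a/\theta)$ is analytic there, with $\operatorname{Re}H\ge0$ and $H(0)=\frac12\log\beta_0\le Cq^2/p$. The Schwarz--Pick inequality, \eqref{eq:a} and \eqref{eq:eta} give $|H'(w)|\le CA(w)^2/p$ for $|w|\le r$. Integrating along a radius and using Lemma~\ref{lem:count},
\[
|H(r\zeta)|\le\frac Cp\big(q^2+q\log^2X\big).
\]
Since $|1-e^{-H}|\le|H|$, we have $|a-\theta|\le|a||H|$. By \eqref{eq:a} and \eqref{eq:exp},
\[
|a(r\zeta)-\theta(r\zeta)|\le C\frac{q^2}{p}|\theta(r\zeta)|X^{1/2}(1+\log^2X)\le C\frac{q^2}{p}\theta^*(\zeta).
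\]
The polynomial $a-\theta$ has degree at most $q$, and $r^q\ge1/2$. Squaring and integrating therefore gives $\|a-\theta\|\le Cq^2\|\theta\|/p$. The third bound follows because $\beta=\sqrt{1+\delta_0}\,a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

\begin{proof}
Put $m=p+q$. For small $c_0$, every block has length at least $C_0m\log n$. The algorithm uses only averages of products at lags at most $m$. Each average omits only products formed within the first $2m$ or last $2m$ observations of its block. So the algorithm is a lag-$m$ estimator.

\emph{Step 1: noise coordinates.} We use \eqref{eq:u} and Lemma~\ref{lem:cov}, with indices $-q,\dots,p+q$ and $L=p+2q+1$. Distinct blocks involve disjoint sets of noise variables, so their matrices $E_l$, $E_l'$ and $E_*$ are independent. Each short block has $N\asymp n/\log n$ usable times, and $B_*$ has at least $n/4$. For $\lambda=2L/N$, the assumption on $m$ gives
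\begin{equation}\label{eq:lam}
\lambda\le1/10,\qquad\lambda/N\le C/n,\qquad\lambda^2\le Cm/n.
\end{equation}
With probability at least $1-2n^{-2}$, both $\|E_0\|$ and $\|E_0'\|$ are at most $1/4$. We condition on such values of $E_0$ and $E_0'$ from now on.

Let $\Pi$ be the projection onto $U_p$. Let $G$ be the inverse of $\Pi(I+E_0)\Pi$ on $U_p$, extended by zero. Then $\|G\|\le4/3$, $\|\Pi-G\|\le1/3$ and $Gu_j=0$. After update $l$, the residual $Y_{t+j}-\mathbf x_t^\top\phi_j$ is represented by $u_j+d^{(l)}$, where $d^{(l)}\in U_p$ and
\[
d^{(0)}=-GE_0u_j,\qquad d^{(l)}=(\Pi-G)d^{(l-1)}-GE_l\big(u_j+d^{(l-1)}\big).
\]
For $l\ge1$, the matrix $E_l$ is centered and independent of $d^{(l-1)}$. So $M^{(l)}=\Ex\,d^{(l)}d^{(l)\top}$ satisfies
\begin{equation}\label{eq:rec}
M^{(l)}\preceq(\Pi-G)M^{(l-1)}(\Pi-G)+2G\Phi(M^{(l-1)})G+2G\Phi(u_ju_j^\top)G.
\end{equation}

\emph{Step 2: the fitted residuals.} Say that $M$ has \emph{type} $(s,t)$ if $M\preceq sI+T$ for some $T\succeq0$ with $\tr T\le t$. By Lemma~\ref{lem:cov}(b), $\Phi$ multiplies types by $\lambda$. The first two terms of \eqref{eq:rec} together multiply types by at most $\frac19+\frac{32}{9}\lambda\le\frac12$.

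The matrix $\Phi(u_ju_j^\top)$ has type $(0,\lambda\|u_j\|^2)$. Since $u_j=h_j+g_j$, it also has type $(4\|h_j\|_1^2/N,\ 2\lambda\delta_j)$. In addition, $\tr M^{(0)}\le\|u_j\|^2$ and $2^{-K}\le1/N$. Write $d_j$ and $M_j$ for the values at $l=K$, and let $s_j=\|h_j\|_1^2+\|u_j\|^2$. Iterating \eqref{eq:rec} shows that
\begin{equation}\label{eq:type}
M_j\text{ has type }(Cs_j/N,\ C\lambda\delta_j),\qquad\tr M_j\le C\lambda\|u_j\|^2.
\end{equation}
The same bounds, with $j=0$, hold for the quantities $d_0'$ and $M_0'$ from the primed blocks. Note that $s_0=2+\delta_0\le C$.

\emph{Step 3: the final averages.} Since $u_j$ and $u_0$ are orthogonal to $U_p$,
\[
\hat\beta_j-\beta_j=d_j^\top d_0'+(u_j+d_j)^\top E_*(u_0+d_0').
\]
By independence and \eqref{eq:type}, the first term has second moment
\[
\tr(M_jM_0')\le\frac CN\tr M_j+C\lambda\delta_0\|M_j\|\le C\Big(\frac\lambda N\|u_j\|^2+\frac\lambda N\delta_0s_j+\lambda^2\delta_0\delta_j\Big).
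\]

Let $P_j$ and $P_0'$ be the second moment matrices of $u_j+d_j$ and $u_0+d_0'$. We have $P_j\preceq3(h_jh_j^\top+g_jg_j^\top+M_j)$. Hence $\tr P_j\le C\|u_j\|^2$ and $[P_j]\le C(s_j+m\delta_j)$. In the same way, $P_0'\preceq T_1+T_2$ for some $T_1,T_2\succeq0$ with $[T_1]\le C$ and $\tr T_2\le C\delta_0$.

Let $\Phi_*$ be the map $\Phi$ of the block $B_*$. By Lemma~\ref{lem:cov}(b), the second term has second moment
\[
\tr\big(P_j\Phi_*(P_0')\big)\le\tr\big(P_j\Phi_*(T_1)\big)+\tr\big(\Phi_*(P_j)T_2\big)\le\frac Cn\big(\tr P_j+\delta_0[P_j]\big).
\]
Combining the two estimates with \eqref{eq:lam},
\begin{equation}\label{eq:var}
\Ex(\hat\beta_j-\beta_j)^2\le\frac Cn\big(\|u_j\|^2+\delta_0s_j+m\delta_0\delta_j\big).
\end{equation}

\emph{Step 4: conclusion.} Put $\varepsilon=\sqrt{q/n}+q^2/p$. We have $\|u_j\|\le\|\theta\|$ and $s_j\le(q+2)\|\theta\|^2$. Summing \eqref{eq:var} and applying Theorem~\ref{thm:past} gives
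\[
\Ex\|\hat\beta-\beta\|^2\le\frac Cn\Big(q+\frac{q^4\log^2(2q)}{p}\Big)\|\theta\|^2\le C\varepsilon^2\|\theta\|^2,
\]
where we used $p\le c_0n/\log^2n$. The case $j=0$ of \eqref{eq:var} gives $\Ex(\hat\beta_0-\beta_0)^2\le C\varepsilon^2$. By Theorem~\ref{thm:past}, $\|\beta-\theta\|\le C\varepsilon\|\theta\|$ and $|\beta_0-1|\le C\varepsilon$.

Finally, separating the cases $|\hat\beta_0-1|\le1/2$ and $|\hat\beta_0-1|>1/2$ shows that
\[
\RE(\hat\theta,\theta)\le2\frac{\|\hat\beta-\theta\|}{\|\theta\|}+2|\hat\beta_0-1|.
\]
The conditional risk is thus at most $C\varepsilon$. The excluded event adds at most $2n^{-2}$.
\end{proof}

\subsection{Proof of the Upper Bounds in Theorems~\ref{thm:all} and~\ref{thm:lag}}

\begin{proof}
In Theorem~\ref{thm:lag}, the bound is trivial when $m<(C_1+1)q^2$, because $\RE\le1$. Otherwise, apply Theorem~\ref{thm:alg} with $p=m-q\ge m/2$.

For Theorem~\ref{thm:all}, take $m=\lfloor c_0n/\log^2n\rfloor$. The bound is trivial if $m<q$, and otherwise it follows from $\mathcal R\le\mathcal R_m$.
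\end{proof}

\end{document}
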